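# Exact minimax rates and the limits of bandwidth and variable selection for conditional survival functions with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how accurately a conditional survival function can be estimated from $n$ right censored observations with $d$ covariates, and how much of that accuracy bandwidth and variable selection can deliver. The covariate density is at most a constant times a product of densities bounded away from zero and infinity on $[0,1]$. On the time interval of interest, the observed time has a bounded conditional density and the probability of remaining at risk is bounded below. Its conditional subdistribution functions have a bounded Sobolev norm of integer order $s\ge2$ in the covariates and a bounded sum of mean absolute partial derivatives. These bounds do not grow with $d$, and neither sparsity nor additivity is assumed.

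The first contribution is the minimax mean integrated squared error, up to constants, for all $n$ and $d$, together with an adaptive estimator. Its largest value over $d\le n$ has order $(\log\log n/\log n)^s$. The second concerns linear smoothers whose tuning takes polynomially many bits in $d$, such as a covariate subset and a bandwidth matrix from a grid. Even with oracle tuning and no censoring, their best worst-case order is exactly $(\log n)^{-s/2}$. It is exactly $(\log\log n)^{-s}$ if the responses are bounded and the absolute weights have a polynomially bounded sum. The last lower bound also holds for the local linear estimator with a symmetric log-concave kernel and ideal bandwidths from such a grid.

**Keywords** Bandwidth selection · Censoring · High dimension · Minimax rate · Variable selection

**MSC Classification** 62G05, 62G20, 62N02, 41A46

## 1 Introduction.

The subject of this article is nonparametric estimation of a conditional survival function under right censoring when the number $d$ of covariates is unrestricted. Continuing a line of work that goes back to Beran (1981) and Dabrowska (1989), Bagkavos et al. (2024) constructed a double smoothed local linear estimator for any fixed $d$ and gave a plug-in rule for its bandwidths. As the next step they proposed variable selection by the mean integrated squared error (MISE). Two questions lie behind this programme. How small can the MISE be when there are many covariates, each with its own effect? And is that value reached once the covariates and bandwidths are well chosen?

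Both questions are answered here under assumptions A1–A3 of Section 6.1. The covariate density is dominated by a regular product density, censoring may depend on the covariates, and the conditional law of the data has $s\ge2$ square integrable covariate derivatives. The only structural restriction is that the mean absolute partial effects of the covariates sum to at most $V$. This is a nonparametric analogue of an $\ell_1$ bound on regression coefficients. It allows every covariate to matter, and it allows different covariates to matter for different subjects.

For fixed $d$ the optimal regression rate is $n^{-2s/(2s+d)}$ (Stone 1982). For growing $d$, much of the theory assumes exact sparsity or additivity (Lafferty and Wasserman 2008; Bertin and Lecué 2008; Yang and Tokdar 2015). Without such structure, Kühn et al. (2016) found the approximation numbers of periodic Sobolev balls uniformly in $d$. Bizeul and Klartag (2025) obtained the minimax rate $\log d/\log n$ for Euclidean Lipschitz regression over a range of $n$ and $d$, a rate which does not vanish when $d$ is a power of $n$.

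That a small total influence forces a function to depend essentially on few variables is due to Friedgut (1998), with a continuous version by Austin (2016). Biau (2026) used an influence bound as a soft form of sparsity in monotone regression on $\{0,1\}^d$, which is the closest statistical precedent for the present model. For a single linear smoother in fixed dimension, suboptimality over total variation classes is known; see Sadhanala et al. (2016). These works give neither the minimax rate in the present model nor the performance of a smoother after its variables and bandwidths have been selected.

Theorem 1 gives the minimax MISE for all $n$ and $d$, with no logarithmic gap between the bounds. For fixed $V$ the risk grows with $d$ until $d$ is about $(\log n)^2$, and then stays at order $(\log\log n/\log n)^s$ at least until $d=e^{\sqrt n}$. Theorem 2 and Corollary 1 answer the second question in the negative for smoothers with polynomially many tuning bits, even if an oracle sets them. Theorem 3 gives the exact size of the loss. Bandwidths chosen freely and separately at every covariate value are outside the scope of these negative results.

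The upper bound in Theorem 1 rests on an inequality of Bohnenblust–Hille type, Lemma 3. Its ingredients come from earlier work. Blei's inequality and hypercontractivity were combined by Bayart et al. (2014), and random partitions were used by Kelman et al. (2020) to prove Fourier concentration on the Boolean cube. Ivanisvili (2026), adapting work of Pellegrino and Teixeira, used related ideas to obtain polynomial Bohnenblust–Hille constants on that cube. Lemma 3 treats bounded functions of continuous covariates, with no restriction on their degree. Theorem 2 is a lower bound for approximation from a library of subspaces, a notion studied by Temlyakov (1998).

Section 2 presents the estimator and the minimax rate, Section 3 treats bandwidth and variable selection, and Section 4 gives examples. Section 5 concludes. The assumptions and all proofs are in Section 6.

## 2 Minimax estimation of the conditional survival function.

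### 2.1 Notation and construction of the estimator.

Let $T>0$ be a survival time, $U>0$ a censoring time and $X\in[0,1]^d$ a covariate vector with law $P_X$. The data are $n\ge3$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,Y,\delta)$, where $Y=\min(T,U)$ and $\delta=\mathbf 1_{\{T\le U\}}$. The target is $S(y|x)=1-F_T(y|x)=P(T>y|X=x)$ for $y\in[0,1]$, and

$$\mathrm{MISE}(\hat S)=E\int\!\!\int_0^1\{\hat S(y|x)-S(y|x)\}^2\,dy\,dP_X(x).$$

Write $\mathcal P$ for the class of laws satisfying A1–A3 with constants $s,L,\kappa,V$. Here $L$ bounds the Sobolev norm, and $\kappa$ bounds the densities and the reciprocal of the probability of being at risk.

Put $F_j(y|x)=P(Y\le y,\delta=j|X=x)$ for $j=0,1$. Regard $\mathbf F(x)=(F_0(\cdot|x),F_1(\cdot|x))$ as an element of $L_2([0,1];\mathbb R^2)$, with norm $\|\cdot\|$. It is the regression function of the responses

$$Z_i(y)=\big(\mathbf 1_{\{Y_i\le y,\delta_i=0\}},\mathbf 1_{\{Y_i\le y,\delta_i=1\}}\big).$$

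Let $\mathcal K$ be the compact convex set of pairs $h=(h_0,h_1)$ of nondecreasing functions that vanish at zero and whose sum is $\kappa$-Lipschitz and at most $1-1/\kappa$. By A2, $\mathbf F(x)\in\mathcal K$ and $S(\cdot|x)=\Psi(\mathbf F(x))$, where

$$\Psi(h)(y)=\exp\Big\{-\int_0^y\frac{dh_1}{1-h_0-h_1}\Big\}.$$

A *model* $\mathcal A$ is a finite nonempty set of monomials $x^\alpha$, $\alpha\in\mathbb N^d$. Let $v(x)$ be the vector of these monomials and let $n_1=\lfloor n/2\rfloor$. Using a generalized inverse, define

$$\tilde{\mathbf F}_{\mathcal A}(x)=v(x)^\top\Big\{v(x)v(x)^\top+\sum_{i\le n_1}v(X_i)v(X_i)^\top\Big\}^{+}\sum_{i\le n_1}v(X_i)Z_i. \tag{1}$$

This is least squares with the added observation $(x,0)$, a device related to that of Forster and Warmuth (2002). Let $\hat{\mathbf F}_{\mathcal A}(x)$ be the projection of (1) onto $\mathcal K$.

The *full* models $\mathcal A_k=\{x^\alpha:\sum_i\alpha_i^2\le k\}$, $k=0,1,\dots$, receive the penalty $\Delta(\mathcal A_k)=|\mathcal A_k|$. Any other model, involving the set $J$ of covariates, receives

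$$\Delta(\mathcal A)=|J|\log(2d)+\log(2|J|)\sum_{x^\alpha\in\mathcal A}\deg x^\alpha .$$

The first term pays for choosing covariates and the second for choosing interactions among them. Among the finitely many models with $\Delta(\mathcal A)\le n$, set

$$\hat{\mathcal A}=\arg\min_{\mathcal A}\Big\{\sum_{i>n_1}\|Z_i-\hat{\mathbf F}_{\mathcal A}(X_i)\|^2+32\Delta(\mathcal A)\Big\},\qquad \hat S(\cdot|x)=\Psi(\hat{\mathbf F}_{\hat{\mathcal A}}(x)). \tag{2}$$

The estimate is continuous and nonincreasing in $y$. It uses $\kappa$, but not $s$, $L$, $V$ or the covariate density.

### 2.2 The minimax rate.

Let $\ell=\log n$. For $d>\ell$ put $\omega=\min(d/\ell,V\ell)$ and $\ell_d=\log(e+n/\log d)$. Define

$$r(n,d,V)=\begin{cases}d^{-s}\,n^{-2s/(2s+d)},& d\le\ell,\\[4pt] \min\Big\{1,\ \dfrac{\log(e\omega)}{\ell}+\dfrac1{\ell_d}\Big\}^s,& d>\ell.\end{cases}$$

**Theorem 1** *Under A1–A3, for all $n\ge3$, $d\ge1$ and $V\ge1$,*

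$$c\,r(n,d,V)\le\inf_{\check S}\sup_{\mathcal P}\mathrm{MISE}(\check S)\le\sup_{\mathcal P}\mathrm{MISE}(\hat S)\le C\,r(n,d,V),$$

*where the infimum is over all estimators and $\hat S$ is given by (2). The positive constants depend only on $s,L,\kappa$, except that $C$ may also depend on $V$ when $\log d>\sqrt n$. The lower bound already holds for uniform covariates without censoring.*

*Remark 1* For fixed $V$ and large $n$ there are four regimes.

| Number of covariates | Order of the minimax MISE |
|---|---|
| $d\le\log n$ | $d^{-s}n^{-2s/(2s+d)}$ |
| $\log n<d\le(\log n)^2$ | $\{\log(ed/\log n)/\log n\}^s$ |
| $(\log n)^2<d\le e^{\sqrt n}$ | $(\log\log n/\log n)^s$ |
| $d>e^{\sqrt n}$ | $(\log\log n/\log n)^s+\{\log(e+n/\log d)\}^{-s}$ |

*Remark 2* When $\log d\le\sqrt n$, the bound $V$ enters only through its logarithm. In that range uniform consistency is possible exactly when $\log\min(d,V)=o(\log n)$.

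## 3 Bandwidth and variable selection.

A *weight rule* maps the design $(X_1,\dots,X_n)$ to functions $\mathbf w=(w_1,\dots,w_n)$ on $[0,1]^d$. Fix $A\ge1$. An *$A$-tuned smoother* has a prescribed collection $\mathcal W$ of at most $\exp(d^A)$ weight rules, and returns

$$1-\check S(y|x)=\check F(y|x)=\sum_{i=1}^n w_i(x)\,c_i(y),\qquad \mathbf w\in\mathcal W. \tag{3}$$

The rule $\mathbf w$ and the responses $c_i(y)$ may depend on all the data, on $y$, and even on the true law, but not on $x$. The smoother is *stable* if $|c_i(y)|\le1$ and every rule satisfies $\sum_i|w_i(x)|\le d^A$ for all $x$.

For $A=4$, the collection can contain every covariate subset combined with every bandwidth matrix whose entries lie in a given grid of $2^d$ values. It can instead contain all coordinatewise local bandwidths $h_j(x_j)$ that are constant on $d$ given intervals and take values in that grid. Kaplan–Meier weights, and smoothing in time with a bandwidth common to all $x$, are absorbed in $c_i(y)$. Local polynomial estimators with such bandwidths are therefore tuned smoothers, whether tuned by plug-in, cross-validation or an oracle. Without censoring, those with nonnegative normalized weights, including Beran's estimator, are stable.

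Let $\mathcal P_0\subset\mathcal P$ consist of the laws without censoring.

**Theorem 2** *Assume A1–A3. There are $c>0$ and $n_0$, depending only on $s,L,\kappa,A$, such that for $n\ge n_0$ an $A$-tuned smoother satisfies*

$$\sup_{\mathcal P_0}\mathrm{MISE}(\check S)\ge c(\log d)^{-s}$$

*whenever either (a) $\log d\ge\sqrt{\log n}$, or (b) $d\ge(\log n)^2$ and the smoother is stable.*

Local linear weights need not be stable, but conclusion (b) extends to them. Consider the local linear fit in the covariates $J$, with kernel $K$ and bandwidth matrix $\mathbf H$, to the responses $W\{(y-Y_i)/b\}$, where $W$ is a fixed distribution function. Set the fit to zero where its design matrix is singular. This is the uncensored form of the double smoothed estimator of Bagkavos et al. (2024).

**Corollary 1** *Assume A1–A3, and let $K$ be symmetric and log-concave. Let $(J,\mathbf H)$ be chosen from at most $\exp(d^A)$ prescribed candidates, and let $b$ be at most a small constant depending on $W$. These choices may use the design and the true law, but not the responses. Then, for large $n$ and $d\ge(\log n)^2$, the local linear estimator has worst-case MISE over $\mathcal P_0$ at least $c(\log d)^{-s}$.*

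The corollary covers Gaussian and Epanechnikov product kernels, with the covariates and bandwidths that minimize the exact MISE over the candidates.

The next theorem shows that the bounds of Theorem 2 are sharp in the worst case over $d$. Define $R_{\rm all}(n)$, $R_{\rm tuned}(n)$ and $R_{\rm stable}(n)$ as

$$\max_{d\le n}\ \inf_{\check S}\ \sup_{\mathcal P_0}\mathrm{MISE}(\check S),$$

with the infimum taken over all estimators, all $A$-tuned smoothers and all stable $A$-tuned smoothers, respectively.

**Theorem 3** *Under A1–A3, for fixed $s,L,\kappa,V,A$ and $n\to\infty$,*

$$R_{\rm all}(n)\asymp\Big(\frac{\log\log n}{\log n}\Big)^s,\qquad R_{\rm tuned}(n)\asymp\frac1{(\log n)^{s/2}},\qquad R_{\rm stable}(n)\asymp\frac1{(\log\log n)^{s}}.$$

*Remark 3* To reach MISE $k^{-s}$ uniformly over $d\le n$, the best estimator needs $\exp\{\Theta(k\log k)\}$ observations. The best tuned smoother needs $\exp\{\Theta(k^2)\}$, and the best stable one needs $\exp[\exp\{\Theta(k)\}]$.

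## 4 Examples.

*Independent censoring.* If $U$ has distribution function $G$ and is independent of $(T,X)$, then

$$F_1(y|x)=\int F_T(\min(y,t)|x)\,dG(t),\qquad F_0(y|x)=\int_0^yS(t|x)\,dG(t).$$

Hence A3 follows from the same bounds on $F_T$.

*Index models.* Let $F_j(y|x)=g_j(y,\beta_1^\top x,\beta_2^\top x)$, where $g_j$ has bounded continuous derivatives up to order $s$ in its last two arguments. Then A3 holds with $L$ determined by the Euclidean norms of $\beta_1,\beta_2$, and with $V$ proportional to the sum of their $\ell_1$ norms.

*Segmented populations.* Suppose that $k$ covariates divide the population into exponentially many overlapping segments, and that risk in each segment depends on its own interaction of $k$ further covariates. Lemma 7 constructs such laws in $\mathcal P$. They are the hard cases in Theorem 2. A covariate subset and a bandwidth matrix can record which covariates matter somewhere, but they are too short to record which matter in which segment.

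## 5 Conclusions and future work.

Under A1–A3 with fixed $V$, the order of the optimal error does not change as $d$ grows from $(\log n)^2$ to $e^{\sqrt n}$. Tuning a linear smoother with polynomially many bits does not achieve this order uniformly in $d$. Selecting interactions, as in (2), does.

The results are worst-case statements with unspecified constants, and (2) requires an exhaustive search. Efficient computation, strongly dependent covariates and fully local bandwidth selection are not addressed here.

## 6 Technical details.

### 6.1 Assumptions.

Fix an integer $s\ge2$ and numbers $L>0$, $\kappa\ge2$, $V\ge1$.

**A1.** $P_X\le\kappa\mu$, where $\mu=\mu_1\otimes\dots\otimes\mu_d$ and each $\mu_i$ is a probability measure on $[0,1]$ with density between $1/\kappa$ and $\kappa$. These measures are unknown.

**A2.** $T$ and $U$ are independent given $X$. For every $x$, the map $y\mapsto P(Y\le y|X=x)$ is $\kappa$-Lipschitz on $[0,1]$, and $P(Y>1|X=x)\ge1/\kappa$.

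**A3.** For $j=0,1$ and $y\in[0,1]$, the function $f=F_j(y|\cdot)$ is $s$ times continuously differentiable, and

$$\sum_{r=1}^s\|D^rf\|_2^2\le L^2,\qquad \mathcal V(f):=\sum_{i=1}^d\|\partial_if\|_1\le V. \tag{4}$$

Here $\|\cdot\|_p$ is the $L_p(\mu)$ norm, and $D^rf$ is the array of all partial derivatives of order $r$, with the Euclidean norm $|\cdot|$. This norm is multiplicative on tensor products, so the product and chain rules hold with constants free of $d$. In particular, if $\psi$ has bounded derivatives, then

$$|D^r(\psi\circ g)|\le C\sum_{r_1+\dots+r_m=r,\ r_j\ge1}\ \prod_j|D^{r_j}g|. \tag{5}$$

Constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $s,L,\kappa$.

Let $\varphi_{i,m}$ be the orthonormal polynomial of degree $m$ for $\mu_i$. Put $\varphi_\alpha(x)=\prod_i\varphi_{i,\alpha_i}(x_i)$ and $f_\alpha=\int f\varphi_\alpha\,d\mu$. Write $|\alpha|_0$ for the number of nonzero entries of $\alpha$, and $|\alpha|_1$, $|\alpha|_2$ for its usual norms, so that $|\alpha|_0\le|\alpha|_1\le|\alpha|_2^2$. The squared bias of a model is

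$$B(\mathcal A)=\sum_{j=0}^1\int_0^1\inf_{g\in\operatorname{span}\mathcal A}\int\{F_j(y|x)-g(x)\}^2dP_X(x)\,dy.$$

### 6.2 Auxiliary lemmas.

**Lemma 1** *If $f$ satisfies (4), then $\sum_\alpha|\alpha|_2^{2s}f_\alpha^2\le C$. Consequently $B(\mathcal A_k)\le C(k+1)^{-s}$.*

*Proof* The Legendre coefficients of a function $h$ on $[0,1]$ satisfy the classical identity

$$\sum_{m\ge r}\frac{(m+r)!}{(m-r)!}h_m^2=\int_0^1\{t(1-t)\}^rh^{(r)}(t)^2dt .$$

Thus, for Lebesgue measure and $1\le r\le s$,

$$\sum_mm^{2r}h_m^2\le C(\|h'\|_2^2+\|h^{(r)}\|_2^2). \tag{6}$$

The left side equals $\sum_{m\ge0}\{(m+1)^{2r}-m^{2r}\}E_m^2$, where $E_m$ is the distance from $h$ to the polynomials of degree at most $m$. Passing to $\mu_i$ changes squared distances and norms by at most a factor $\kappa$. So (6) also holds for $\mu_i$.

Let $\nu\in\mathbb N^d$ have $|\nu|_1=s$. Apply (6) successively in the coordinates in the support of $\nu$, and Parseval's identity in the others. This gives

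$$\sum_\alpha f_\alpha^2\prod_i\alpha_i^{2\nu_i}\le C\sum_{\nu'}\|\partial^{\nu'}f\|_2^2,$$

where $\nu'\le\nu$ has the same support as $\nu$. A given $\nu'$ occurs for at most $s^s$ values of $\nu$. Summing over $\nu$ with multinomial coefficients proves the first claim. The second follows from A1, since $\mathcal A_k$ spans the $\varphi_\alpha$ with $|\alpha|_2^2\le k$. ∎

**Lemma 2** *There is $\lambda>0$, depending only on $\kappa$, such that for $0<\theta\le1/2$ and every square integrable function $h$ of any subset of the coordinates,*

$$\sum_\alpha e^{-\lambda\theta|\alpha|_1}h_\alpha^2\le\|h\|_{2-\theta}^2 .$$

*Proof* Define $P_z\varphi_\alpha=e^{-z|\alpha|_1}\varphi_\alpha$. Expansion in Legendre polynomials gives $\|\varphi_{i,m}\|_\infty\le\sqrt\kappa(m+1)$. Choose $t$ with $\kappa\sum_{m\ge1}(m+1)^2e^{-2tm}\le1/16$.

For a complex function of one variable write $h=a+g$, where $a$ is its mean. Then $P_tg$ has mean zero and $\rho=\|P_tg\|_\infty\le\|g\|_2/4$. Therefore

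$$\|P_th\|_4^4\le|a|^4+6|a|^2\rho^2+4|a|\rho^3+\rho^4\le|a|^4+8|a|^2\rho^2+3\rho^4\le\|h\|_2^4 .$$

By Minkowski's inequality, $\|P_t\|_{2\to4}\le1$ in any number of variables.

For imaginary $z$ the operator $P_z$ is unitary. Stein's interpolation theorem therefore gives $\|P_{2\theta t}\|_{2\to2/(1-\theta)}\le1$, and duality gives $\|P_{2\theta t}h\|_2\le\|h\|_{2/(1+\theta)}$. Since $2/(1+\theta)\le2-\theta$, the lemma holds with $\lambda=4t$. ∎

**Lemma 3** *If $f$ is continuously differentiable and $|f|\le1$, then for every integer $k\ge2$,*

$$\sum_{|\alpha|_1\le k}|f_\alpha|^{2-c/k}\le k^C\{1+\mathcal V(f)\}.$$

*Proof* Put $k_j=j+1$ for $0\le j\le15$, and $k_{j+1}=2k_j(1-k_j^{-1/2})$ for $j\ge15$. The sequence grows geometrically, so $\sum k_j^{-1/2}<\infty$ and $c2^j\le k_j\le2^j$.

If a set of size at most $k_{j+1}$ is split by fair coin tosses, both parts have size at most $k_j$ with probability at least $1/2$. For $j<15$, only a set of size $j+2$ falling entirely on one side can fail. For $j\ge15$, use Chebyshev's inequality and $k_{j+1}/2+\sqrt{k_{j+1}/2}\le k_j$.

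Let $\theta_j=2^{-j-1}$ and $u_\alpha=e^{\lambda|\alpha|_1}$. We prove by induction, for functions of any subset of the coordinates, that

$$\Sigma_j(f):=\sum_{|\alpha|_0\le k_j}|f_\alpha|^{2-\theta_j}u_\alpha^{-(j+1)\theta_j}\le C_04^j\{1+\mathcal V(f)\}. \tag{7}$$

All coefficients are at most one in absolute value. For $m\ge1$ the polynomial $\varphi_{i,m}$ has mean zero and $L_1$ norm at most one. Its coefficient is therefore bounded by the mean oscillation of $f$ along coordinate $i$, and hence by $\kappa\|\partial_if\|_1$. Since $\sum_me^{-\lambda m/2}<\infty$, (7) holds for $j=0$.

Assume (7) for $j$, and put $\theta=\theta_{j+1}$ and $v_\alpha=u_\alpha^{j+1}$. Split the coordinates into $I$ and $I^c$. Write indices as $(\alpha,\beta)$ accordingly, and restrict all sums to $|\alpha|_0,|\beta|_0\le k_j$. With $a_{\alpha\beta}=|f_{(\alpha,\beta)}|$, define

$$R_\alpha^2=\sum_\beta a_{\alpha\beta}^2u_\beta^{-2\theta},\qquad Q_\beta^2=\sum_\alpha a_{\alpha\beta}^2u_\alpha^{-2\theta},$$

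$$\mathcal R=\sum_\alpha R_\alpha^{2-2\theta}v_\alpha^{-2\theta},\qquad \mathcal Q=\sum_\beta Q_\beta^{2-2\theta}v_\beta^{-2\theta}.$$

The terms of $\Sigma_{j+1}(f)$ under consideration are $t_{\alpha\beta}=a_{\alpha\beta}^{2-\theta}(u_\alpha v_\alpha u_\beta v_\beta)^{-\theta}$. A nonzero term with $a_{\alpha\beta}\ge R_\alpha Q_\beta$ satisfies, by the arithmetic–geometric mean inequality,

$$t_{\alpha\beta}\le\tfrac12a_{\alpha\beta}^2\{(R_\alpha v_\alpha u_\beta)^{-2\theta}+(Q_\beta v_\beta u_\alpha)^{-2\theta}\}.$$

These terms sum to at most $(\mathcal R+\mathcal Q)/2$. The remaining terms sum to at most

$$\Big(\sum_\alpha R_\alpha^{2-\theta}v_\alpha^{-\theta}\Big)\Big(\sum_\beta Q_\beta^{2-\theta}v_\beta^{-\theta}\Big)\le(\mathcal R\mathcal Q)^{1/2},$$

by Cauchy–Schwarz, because $\sum R_\alpha^2\le1$ and $\sum Q_\beta^2\le1$. Thus $\sum t_{\alpha\beta}\le\mathcal R+\mathcal Q$.

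Let $g_\alpha(x_{I^c})=\int f\varphi_\alpha\,d\mu_I$. Since $2\theta=\theta_j$, Lemma 2 gives $R_\alpha\le\|g_\alpha\|_{2-\theta_j}$. Hence

$$\mathcal R\le\int\Sigma_j\{f(\cdot,x_{I^c})\}\,d\mu_{I^c}\le C_04^j\{1+\mathcal V(f)\},$$

and the same bound holds for $\mathcal Q$. Now average over a uniformly random $I$. Each term of $\Sigma_{j+1}(f)$ is counted with probability at least $1/2$, which proves (7) for $j+1$.

Finally take the least $j$ with $k_j\ge k$. Then $k\le2^j\le Ck$ and $\theta_j\ge c/k$. For $|\alpha|_1\le k$ we have $u_\alpha^{(j+1)\theta_j}\le e^{\lambda(j+1)/2}\le k^C$. The lemma follows from (7). ∎

**Lemma 4** *For every law in $\mathcal P$ and integer $k\ge2$, there are a set $J$ of at most $(2^kV)^C$ covariates and a model $\mathcal A$ of at most $(kV)^{Ck}$ monomials in $x_J$, each of degree at most $k$, with the following property. Every $F_j(y|\cdot)$ has squared $L_2(\mu)$ distance at most $Ck^{-s}$ from $\operatorname{span}\mathcal A$.*

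*Proof* Fix $f=F_j(y|\cdot)$. We discard three groups of coefficients.

First, by Lemma 1, those with $|\alpha|_1>k$ have sum of squares at most $Ck^{-s}$.

Second, let $J_f=\{i:\|\partial_if\|_1>\zeta\}$, so that $|J_f|\le V/\zeta$. The function $g=f-\int f\,d\mu_i$ has $|g|\le1$ and $\|g\|_1\le\kappa\|\partial_if\|_1$. As in Friedgut (1998), Lemma 2 gives

$$\sum_{|\alpha|_1\le k,\ \alpha_i>0}f_\alpha^2\le e^{\lambda k/2}\|g\|_{3/2}^2\le e^{\lambda k/2}(\kappa\|\partial_if\|_1)^{4/3}.$$

The sum over $i\notin J_f$ is at most $Ce^{\lambda k/2}\zeta^{1/3}V$. This is at most $k^{-s}$ for $\zeta=(2^kV)^{-C}$.

Third, by Lemma 3, the coefficients with $|\alpha|_1\le k$ and $|f_\alpha|\le\eta$ have sum of squares at most $2\eta^{c/k}k^CV$. This is at most $k^{-s}$ for $\eta=(kV)^{-Ck}$.

At most $\eta^{-2}$ coefficients remain, and each corresponding $\varphi_\alpha$ involves at most $2^k$ monomials. Take the union of the covariates and monomials so obtained over $j=0,1$ and $k^s$ equally spaced values of $y$, and add the constant monomial. By A2, replacing any $y$ by the nearest of these values changes $F_j$ by at most $\kappa k^{-s}$. ∎

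**Lemma 5** *(i) For any finite set $\mathcal A$ of bounded functions, the fit (1) satisfies*

$$E\int\|\tilde{\mathbf F}_{\mathcal A}-\mathbf F\|^2dP_X\le2B(\mathcal A)+\frac{4|\mathcal A|}{n_1+1}.$$

*(ii) For every model $\mathcal A$, $\mathrm{MISE}(\hat S)\le C\{B(\mathcal A)+\Delta(\mathcal A)/n\}$.*

*Proof* (i) Add an independent observation $(X_0,Z_0)$, and let $\Pi$ be the hat matrix of the $n_1+1$ points. Then $\tilde{\mathbf F}_{\mathcal A}(X_0)=(\Pi Z)_0-\Pi_{00}Z_0$. We have $\|Z_i\|\le1$ and $\operatorname{tr}\Pi\le|\mathcal A|$. Exchangeability and the fixed design bias–variance decomposition give

$$E\|(\Pi Z)_0-\mathbf F(X_0)\|^2\le B(\mathcal A)+\frac{|\mathcal A|}{n_1+1},\qquad E\,\Pi_{00}^2\le E\,\Pi_{00}\le\frac{|\mathcal A|}{n_1+1}.$$

This proves (i).

(ii) We use complexity regularization (Barron 1991). Because $\sum_{\alpha\in\mathbb N^J}(2|J|)^{-|\alpha|_1}\le2$,

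$$\sum_{\mathcal A}e^{-\Delta(\mathcal A)}\le1+e^2\sum_J(2d)^{-|J|}\le e^3 .$$

Condition on the first $n_1$ observations and let $n_2=n-n_1$. Put $\rho_{\mathcal A}=\int\|\hat{\mathbf F}_{\mathcal A}-\mathbf F\|^2dP_X$ and, for $i>n_1$,

$$\xi_{i,\mathcal A}=\|Z_i-\hat{\mathbf F}_{\mathcal A}(X_i)\|^2-\|Z_i-\mathbf F(X_i)\|^2 .$$

These variables are bounded by 8, with mean $\rho_{\mathcal A}$ and second moment at most $16\rho_{\mathcal A}$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have $Ee^{-\xi_{i,\mathcal A}/32}\le e^{-\rho_{\mathcal A}/64}$. Therefore

$$E\sum_{\mathcal A}\exp\Big\{\frac{n_2\rho_{\mathcal A}}{64}-\frac1{32}\sum_{i>n_1}\xi_{i,\mathcal A}-\Delta(\mathcal A)\Big\}\le e^3 .$$

Keep the term $\hat{\mathcal A}$, apply Jensen's inequality and use (2). For each model with $\Delta(\mathcal A)\le n$,

$$E\rho_{\hat{\mathcal A}}\le2\rho_{\mathcal A}+64\{\Delta(\mathcal A)+3\}/n_2 .$$

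Projection onto $\mathcal K$ does not increase the distance to $\mathbf F(x)$, and $\Delta(\mathcal A)\ge|\mathcal A|\log2$. By (i), the unconditional mean of $\rho_{\hat{\mathcal A}}$ is therefore at most $C\{B(\mathcal A)+\Delta(\mathcal A)/n\}$. For $\Delta(\mathcal A)>n$ this bound is trivial.

It remains to show that $\Psi$ is Lipschitz on $\mathcal K$. For $h,g\in\mathcal K$ put $\bar h=1-h_0-h_1$ and $\bar g=1-g_0-g_1$. Integration by parts gives

$$\Big|\int_0^y\frac{dh_1}{\bar h}-\int_0^y\frac{dg_1}{\bar g}\Big|\le\kappa|h_1(y)-g_1(y)|+\kappa^3\int_0^1\big(|h_1-g_1|+|\bar h-\bar g|\big).$$

Hence $\int_0^1\{\Psi(h)-\Psi(g)\}^2\le C\|h-g\|^2$. ∎

The lower bounds use the following laws. Let $\mu=P_X$ be uniform, and call a smooth function $u$ *admissible* if $|u|\le1/2$ and $u$ satisfies (4). Under $P_u$ set $U=3$. Given $X=x$, let $T$ be uniform on $[0,1]$ with probability $\{1+u(x)\}/4$, and uniform on $[1,2]$ otherwise. Then $P_u\in\mathcal P_0$ and

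$$F_T(y|x)=y\{1+u(x)\}/4,\qquad 0\le y\le1 .$$

The integrated squared distance between two such targets is $\|u-u'\|_2^2/48$. The Kullback–Leibler divergence of $P_u$ from the law with $u=0$ is at most $\|u\|_2^2/3$.

Write $R$ for the minimax MISE over $\mathcal P_0$. For a finite set $\mathcal U$ of admissible functions at mutual distances at least $\rho$, Fano's inequality shows that

$$\log|\mathcal U|\ge2+2n\max_{\mathcal U}\|u\|_2^2\quad\Longrightarrow\quad R\ge c\rho^2 . \tag{8}$$

Put $\chi_\beta(x)=\cos(2\pi\beta^\top x)$. For distinct nonzero vectors $\beta$ with nonnegative integer entries, these functions are orthogonal with squared norm $1/2$.

**Lemma 6** *Let $k\ge1$, and let $\mathcal B$ be a set of $M$ nonzero vectors $\beta\in\mathbb N^N$ with $|\beta|_2^2\le k$. Suppose that (i) $N\le\min(d,k)$ or (ii) $N\le\min(d-1,V^2k^{3/2})$. If $M\ge C_1(1+nk^{-s})$ for a sufficiently large constant $C_1$, then $R\ge ck^{-s}$.*

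*Proof* In case (i) let $h=1$ and $\psi=1$. In case (ii) let $h=k^{-1/2}$ and $\psi(x)=\psi_0(x_d/h)$, where $\psi_0$ is smooth, supported in $[0,1]$, and $\int\psi_0^2=1$. For a small $c_0\le1$ put $\varepsilon=c_0k^{-s/2}$ and $a=\varepsilon h^{-1/2}\le c_0$. With independent random signs $\sigma_\beta$, define

$$g_\sigma=a\psi M^{-1/2}\sum_{\beta\in\mathcal B}\sigma_\beta\chi_\beta(x_1,\dots,x_N),\qquad u_\sigma=\tfrac12\sin g_\sigma .$$

Khintchine's inequality for Euclidean vectors gives, for $0\le r\le s$ and each fixed $p$,

$$\{E|D^rg_\sigma(x)|^p\}^{1/p}\le C_p\,a\,k^{r/2}\mathbf 1_{\{x_d\le h\}} .$$

Now use (5), Hölder's inequality, and the fact that $u_\sigma$ depends on at most $N+1$ variables:

$$E\sum_{r=1}^s\|D^ru_\sigma\|_2^2\le Cha^2k^s=Cc_0^2,$$

$$E\,\mathcal V(u_\sigma)\le Cha\sqrt{Nk}\le Cc_0\sqrt{Nh/k}\le Cc_0V,$$

$$E\|2u_\sigma-g_\sigma\|_2^2\le Cha^6\le Cc_0^4\varepsilon^2 .$$

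For small $c_0$, at least half of the sign vectors therefore give an admissible $u_\sigma$ with $\|2u_\sigma-g_\sigma\|_2\le\varepsilon/10$.

A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. So we can select $e^{M/8}/2$ of these good vectors at mutual Hamming distances at least $M/4$. They satisfy $\|g_\sigma-g_{\sigma'}\|_2\ge\varepsilon/\sqrt2$, and hence $\|u_\sigma-u_{\sigma'}\|_2\ge\varepsilon/4$. Since $\|u_\sigma\|_2\le\varepsilon$, (8) applies. ∎

**Lemma 7** *For every integer $k\ge8$ there are $M$ smooth functions $\gamma_a:[0,1]^k\to[0,1]$, with $e^{k/32}/2\le M\le3^k$ and*

$$c/M\le\int\gamma_a^2\le\int\gamma_a\le1/M,$$

*that have the following property. Write $x=(z,v)\in[0,1]^k\times[0,1]^{d-k}$. For distinct $\beta_1,\dots,\beta_M\in\{0,1\}^{d-k}$ with $1\le|\beta_a|_1\le k$, put*

$$f(z,v)=\sum_{a=1}^M\gamma_a(z)\chi_{\beta_a}(v). \tag{9}$$

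*Then $\int f=0$ and $c\le\|f\|_2\le1$. Moreover $\varepsilon f$ is admissible for $\varepsilon=c_0k^{-s/2}$, with $c_0>0$ a small constant.*

*Proof* Let $g(z)=\sum_{i\le k}\cos(2\pi z_i)$, and let $p(t)$ be the volume of $\{g\ge t\}$ in the unit cube. Hoeffding's inequality gives $p(k/4)\le e^{-k/32}$. Requiring every cosine to be at least $1/2$ gives $p(k/2)\ge3^{-k}$. The interval $[k/4,k/2]$ contains at least $k/16$ consecutive steps of length two. So one of them, $[t,t+2]$, satisfies $p(t+2)\ge3^{-16}p(t)$.

Set $M=\lfloor1/p(t)\rfloor$ and

$$\gamma_a(z)=\psi\{g(z-\xi_a)-t-1\}.$$

Here $\psi$ is smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$, and the centres $\xi_a$ are chosen below. By periodicity the stated integral bounds hold, and $\gamma_a$ is supported on a set of volume at most $1/M$. Since $|D^rg|\le C\sqrt k$ for $1\le r\le s$, (5) gives $|D^r\gamma_a|\le Ck^{r/2}$.

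Choose the $\xi_a$ independently and uniformly, and take a grid of $(7k)^k$ points with mesh $1/(7k)$. If $\gamma_a(z)>0$ and $z'$ is a nearest grid point, then $g(z'-\xi_a)\ge t$. At a given grid point this happens for $3k$ or more indices with probability at most $1/(3k)!<(7k)^{-k}$. We may therefore fix the centres so that $\sum_a\gamma_a\le3k$ everywhere.

The terms of (9) have distinct frequencies in $v$, so they are orthogonal, and so are their corresponding derivatives. This gives the bounds on $\|f\|_2$, and also $\|D^rf\|_2^2\le Ck^r$. Moreover $|f|\le3k$, and

$$\mathcal V(f)\le\sum_a\big(\sqrt k\,\|D\gamma_a\|_1+2\pi k\|\gamma_a\|_1\big)\le Ck .$$

As $s\ge2$, the function $\varepsilon f$ is admissible for small $c_0$. ∎

### 6.3 Proof of Theorem 1.

**Upper bound.** Let $\tau=\log(e+d/\ell)$, $k_*=c_1\ell/\tau$ and $k=\lfloor k_*\rfloor$. Since $|\mathcal A_k|\le\binom{d+k}k$, for small $c_1$ we have

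$$\log|\mathcal A_k|\le k_*\{1+\log(1+d/k_*)\}\le c_1\ell\{3+\log(1/c_1)\}\le\ell/2 .$$

Lemmas 1 and 5 then give, for all $d$,

$$\mathrm{MISE}(\hat S)\le C\{\log(e+d/\ell)/\ell\}^s. \tag{10}$$

Suppose first that $d\le\ell$. Put $m=n^{1/(2s+d)}$, so that $r(n,d,V)=(dm^2)^{-s}$. If $m^2<120$, (10) suffices. Otherwise take $k=\lfloor dm^2/120\rfloor\ge d$. Then

$$|\mathcal A_k|\le e^d\Big(\sum_{j\ge0}e^{-dj^2/k}\Big)^d\le(2e\sqrt{k/d})^d\le(m/2)^d .$$

Lemmas 1 and 5 bound the MISE by $C\{(dm^2)^{-s}+2^{-d}m^{-2s}\}\le C(dm^2)^{-s}$.

Now let $d>\ell$. Lemmas 4 and 5 give, for every integer $k\ge2$,

$$\mathrm{MISE}(\hat S)\le C\Big\{k^{-s}+\frac{(kV)^{Ck}+(2^kV)^C\log(2d)}n\Big\}. \tag{11}$$

If either choice of $k$ below is smaller than two, the bound claimed for it follows from $\mathrm{MISE}\le1$.

If $\log d\le\sqrt n$, take $k=\lfloor c\ell/\log(eV\ell)\rfloor$ with $c$ small. The fraction in (11) is at most $Cn^{-1/4}$, so the MISE is at most $C\{\log(eV\ell)/\ell\}^s$. Together with (10), this is the required bound.

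If $\log d>\sqrt n$, take $k=\lfloor c\min\{\ell/\log(eV\ell),\ell_d\}\rfloor$. When $k\ge2$ we have $n/\log d\ge e^{\ell_d}/2$, so the fraction is at most $C(n^{-1/2}+V^Ce^{-\ell_d/2})$. Since $\omega\ge\ell$ in this range, the required bound follows with a constant depending on $V$.

**Lower bound.** Let $N=\min(d,\lfloor\ell\rfloor)$ and $m=\lceil2C_1n^{1/(2s+N)}\rceil$. Apply Lemma 6(i) with $\mathcal B=\{1,\dots,m\}^N$ and $k=Nm^2$. This gives

$$R\ge cN^{-s}n^{-2s/(2s+N)},$$

which settles $d\le\ell$. For $d>\ell$ it gives $R\ge c\ell^{-s}$.

Let $d>\ell$, and suppose that $\omega$ exceeds a large constant. Put

$$q=\lfloor\omega^{1/4}\rfloor\ge\omega^{1/5},\qquad k=\lceil10\ell/\log\omega\rceil,\qquad N=kq .$$

Divide $N$ coordinates into $k$ groups of size $q$. Let $\mathcal B$ consist of the binary vectors with exactly one nonzero entry in each group. Then $|\mathcal B|=q^k\ge\max(n^2,q)\ge2C_1n$, and $N\le2\ell\omega^{1/4}\le d/2$. Also $Vk\ge10\omega/\log\omega\ge q^2$, so $N\le V^2k^{3/2}$. Lemma 6(ii) yields

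$$R\ge c\min\{1,\log(e\omega)/\ell\}^s. \tag{12}$$

For bounded $\omega$, (12) follows from the preceding paragraph.

It remains to prove $R\ge c\ell_d^{-s}$. This follows from (12) if $n$ is bounded, or if $\log d\le\sqrt n$, since then $\ell_d\ge\ell/2$.

Otherwise apply Lemma 7 with $k=\lceil C\ell_d\rceil$, where $C$ is large enough that $M\ge32n/\log d$. As $M$ is at most a fixed power of $n$, the last $d-k$ coordinates contain $M$ disjoint groups of size $Q=\lceil\sqrt d\rceil$. In (9), let $\beta_a$ be any unit vector from group $a$.

A Hamming ball of radius $M/2$ in $\{1,\dots,Q\}^M$ has at most $2^MQ^{M/2}$ elements. Hence there are at least $(Q/4)^{M/2}\ge e^{4n}$ choices that differ pairwise in at least $M/2$ groups. The corresponding functions $\varepsilon f$ are at mutual distances at least $c\varepsilon$. By (8), $R\ge ck^{-s}\ge c\ell_d^{-s}$. ∎

### 6.4 Proof of Theorem 2.

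Constants may now depend on $A$. In both cases $d\ge\ell^2$ for large $n$, so $d$ is large.

Apply Lemma 7 with $k=\lceil C_2\log d\rceil$, choosing $C_2\ge8$ so that $d^{2A+2}\le M\le d^C$. Among the last $d-k$ coordinates form $k$ groups of size $q=\lfloor(d-k)/k\rfloor\ge d^{3/4}$. From the $q^k$ binary vectors with one nonzero entry per group, form disjoint sets $\mathcal B_1,\dots,\mathcal B_M$ of common size

$$Q=\lfloor q^k/M\rfloor\ge d^{2k/3}.$$

Draw the $\beta_a$ uniformly from $\mathcal B_a$, independently of each other and of the design, and define $f$ by (9).

Fix the design and a rule $\mathbf w\in\mathcal W$. In each case we define a seminorm $|\cdot|_{\mathbf w}$ such that

$$|\gamma_a\chi_\beta|_{\mathbf w}\le2M^{-1/2},\qquad \sum_aE|\gamma_a\chi_{\beta_a}|_{\mathbf w}\le M^{-1/2}. \tag{13}$$

*Case (a).* Let $\Pi$ be the orthogonal projection onto the square integrable members of $\operatorname{span}(w_1,\dots,w_n)$, and put $|g|_{\mathbf w}=2\|\Pi g\|_2$. The first bound in (13) is immediate. For fixed $a$ the functions $\gamma_a\chi_\beta$ are orthogonal, and $\Pi$ has rank at most $n$. Thus

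$$\sum_{\beta\in\mathcal B_a}\|\Pi(\gamma_a\chi_\beta)\|_2^2\le n/M .$$

The sum in (13) is therefore at most $2\sqrt{nM/Q}$. This suffices, because $Q\ge\exp\{5(\log d)^2\}\ge4nM^2$.

*Case (b).* Put $|g|_{\mathbf w}=\sum_i|\int w_ig|$. Stability gives $|\gamma_a\chi_\beta|_{\mathbf w}\le d^A/M\le M^{-1/2}$. For fixed $a$ let

$$\Gamma_i(v)=Q^{-1}\sum_{\beta\in\mathcal B_a}\operatorname{sign}\Big(\int w_i\gamma_a\chi_\beta\Big)\chi_\beta(v).$$

Then

$$E|\gamma_a\chi_{\beta_a}|_{\mathbf w}=\sum_i\int w_i\gamma_a\Gamma_i\le\frac{d^A}M\int\max_i|\Gamma_i(v)|\,dv .$$

Each $\Gamma_i$ is the real part of a $k$-linear form in the independent variables $\exp(2\pi\sqrt{-1}\,v_j)$, with coefficients of Euclidean norm at most $Q^{-1/2}$. Khintchine's inequality, applied in each of the $k$ groups together with Minkowski's inequality, gives $\|\Gamma_i\|_p\le p^{k/2}Q^{-1/2}$ for $p\ge2$. Taking $p=\ell\le\sqrt d$,

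$$\int\max_i|\Gamma_i|\le n^{1/p}d^{k/4}d^{-k/3}=e\,d^{-k/12}.$$

The sum in (13) is thus at most $e\,d^{A-k/12}\le M^{-1/2}$.

*Both cases.* By (13), the variables $\xi_a=\sqrt M|\gamma_a\chi_{\beta_a}|_{\mathbf w}/2$ are independent, lie in $[0,1]$, and have means summing to at most $1/2$. Hence $E\exp(\sum_a\xi_a)\le e$. The triangle and Markov inequalities give

$$P(|f|_{\mathbf w}>d^{-1/2})\le\exp(1-d^{A+1/2}/2).$$

The sum of these probabilities over $\mathcal W$ is at most $1/2$. By Fubini's theorem we can fix $\beta_1,\dots,\beta_M$ so that, with probability at least $1/2$ over the design, $|f|_{\mathbf w}\le d^{-1/2}$ for every $\mathbf w\in\mathcal W$.

Take the law $P_{\varepsilon f}$, work on this event, and let $y\ge1/2$. If $\|\check F(y|\cdot)\|_2>2$, the estimation error at $y$ is at least one. Otherwise (3) gives $|\int\check F(y|\cdot)f|\le|f|_{\mathbf w}\le d^{-1/2}$, however the rule and the responses were chosen. On the other hand,

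$$\int F_T(y|\cdot)f=y\varepsilon\|f\|_2^2/4\ge c\varepsilon .$$

Since $\|f\|_2\le1$ and $d^{-1/2}=o(\varepsilon)$, we obtain $\|\check F(y|\cdot)-F_T(y|\cdot)\|_2\ge c\varepsilon$. The MISE is therefore at least $c\varepsilon^2\ge c(\log d)^{-s}$. ∎

### 6.5 Proof of Corollary 1.

Work under any law $P_u$. Fix $x$ and a candidate, and put $K_i=K\{\mathbf H^{-1}(X_i-x)_J\}$. The level sets

$$B_t=\{x'\in[0,1]^d:K(\mathbf H^{-1}(x'-x)_J)\ge t\}$$

are nested and convex, and contain $x$ when nonempty. Let $n_t$ be the number of design points in $B_t$.

The sets $B_t\cap\{|g|\ge a\}$, with $g$ affine and $a\ge0$, cut at most $n^{Cd}$ subsets from any $2n$ points. Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Section 5) and a union bound over the candidates. With probability at least $1-1/d$, for all candidates and all such sets, the observed and expected numbers of design points are each at most twice the other plus $Cd^{A+1}$.

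Let $g$ be affine, with root mean square $\sigma$ over a convex body in $\mathbb R^d$. Then $|g|\le(d+1)\sigma$ on the body, because an isotropic convex body lies in the centred ball of radius $\sqrt{d(d+2)}$ (Kannan et al. 1995). Also $|g|\ge\sigma/2$ on a fixed fraction of the body, by the Paley–Zygmund inequality and the equivalence of moments of log-concave variables.

Put $m=\lceil d^{A+2}\rceil$. On the event above, these facts give

$$n_t\,g(x)^2\le Cd^2\sum_{X_i\in B_t}g(X_i)^2\qquad\text{for all affine }g\text{ whenever }n_t\ge m. \tag{14}$$

When the fit is nonsingular, its weights have the form $w_i=K_ig_0(X_i)$, with $g_0$ affine in the covariates $J$. They reproduce such functions, so $\sum_iK_ig_0(X_i)^2=g_0(x)$.

Let $t_0$ be the $m$th largest $K_i$, or zero if $m>n$, and let $K_i'=\min(K_i,t_0)$. Integrating (14) with $g=g_0$ over $0<t<t_0$ gives $g_0(x)\sum_iK_i'\le Cd^2$. Cauchy–Schwarz then gives $\sum_iK_i'|g_0(X_i)|\le Cd$. Fewer than $m$ indices have $K_i'\ne K_i$, so

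$$\sum_i|w_i(x)|\le Cd+\sqrt m\Big\{\sum_iw_i(x)^2\Big\}^{1/2}. \tag{15}$$

Set the weights to zero wherever their absolute sum exceeds $d^{A+2}$. This produces a stable $(A+2)$-tuned smoother. By (15), it increases the MISE by at most

$$d^{-1}+E\int\sum_iw_i(x)^2dx .$$

Given the design, the weights are fixed and the responses are independent. For small $b$ their variances are bounded below on $1/2\le y\le3/4$, since $P(T\le1/4|X)\ge1/32$ and $P(T>1|X)\ge5/8$. Hence $E\int\sum_iw_i^2\le C\,\mathrm{MISE}$. The proof of Theorem 2(b) now supplies a law $P_u$ for which $C\,\mathrm{MISE}+d^{-1}\ge c(\log d)^{-s}$, and the corollary follows. ∎

### 6.6 Proof of Theorem 3.

The order of $R_{\rm all}$ follows from Theorem 1, noting that $d\,n^{2/(2s+d)}\ge c\ell$ for all $d$. The lower bounds for $R_{\rm tuned}$ and $R_{\rm stable}$ follow from Theorem 2 with $d=\lceil e^{\sqrt\ell}\rceil$ and $d=\lceil\ell^2\rceil$, respectively.

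For the upper bounds, recall that $F_T=F_1$ on $\mathcal P_0$. We use the second component of (1), with one weight rule for each of the $2^d$ sets $J$. The oracle selects the set $J$ of Lemma 4.

For $R_{\rm tuned}$, take $k=\lfloor c\sqrt\ell\rfloor$ and all monomials in $x_J$ of degree at most $k$. Their number is at most $(|J|+1)^k\le e^{Ck^2}\le\sqrt n$. Lemmas 4 and 5(i) bound the MISE by $C\ell^{-s/2}$.

For $R_{\rm stable}$, take $k=\lfloor c\log\ell\rfloor$, so that $|J|\le\sqrt\ell$ for large $n$. Use the indicators of the cubes of side $h=1/\lceil\ell\rceil$ in the coordinates $J$. There are at most $\sqrt n$ of them, and the weights in (1) are nonnegative with sum at most one.

For $f=F_T(y|\cdot)$, Lemma 4 shows that $g=E_\mu(f|x_J)$ satisfies $\|f-g\|_2^2\le Ck^{-s}$. Also $\|Dg\|_2\le L$. On each cube the conditional law under $\mu$ is a product measure with Poincaré constant at most $\kappa^2h^2$. So $g$ is within squared distance $\kappa^2h^2L^2$ of its cell averages. Lemma 5(i) then bounds the MISE by

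$$C(k^{-s}+\ell^{-2}+n^{-1/2})\le C(\log\log n)^{-s}.\qquad∎$$
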